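# Preconditioning with trailing digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low precision factorization keeps the leading digits of the factors, and its guarantees are lost once the logarithm of the condition number is much larger than the number of bits kept. We show that this is not a limit on preconditioning itself. Let $A$ be a real $n\times n$ matrix of condition number at most $\kappa$, let $\ell=\lceil\log_2(n\kappa)\rceil$, and let $0<\beta\le\ell$. We construct a string of at most $\beta n^2$ bits with which every system $Ax=b$ can be solved to relative residual $2^{-\ell}$ using $O((\ell/\beta)^4)$ products with $A$ and $A^T$. The products must be accurate to $O(\ell+\ell\log n/\beta)$ bits. For $\kappa\ge n^3$ and $\beta\ge1/n$, a polynomial dependence on $\ell/\beta$ is necessary for deterministic solvers, up to the trivial limit of $n$ products. The method can be exponentially faster than preconditioned conjugate gradients (PCG) in number of products. With $cn^2/\log n$ bits and $\kappa=n$ it needs $O(\log^8n)$ products, whereas PCG needs $n^c$ iterations in the worst case with any positive definite preconditioner determined by that many bits.

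**Key words.** preconditioning, linear systems, low precision, matrix–vector complexity, $p$-adic lifting, block Krylov methods

**AMS subject classifications.** 65F08, 65F10, 65Y20, 68Q25

## 1. Introduction

We consider linear systems $Ax=b$ in which the nonsingular matrix $A\in\mathbb R^{n\times n}$ is accessed through matrix–vector products. A preconditioner is information about $A$, computed once, that reduces the number of products needed for each right-hand side. Without it, Krylov subspace methods are optimal. Dereziński, Epperly, and Meyer [6] show that, in large dimension, order $\kappa\log(1/\varepsilon)$ products are needed for accuracy $\varepsilon$, and that order $n$ are needed if $A^T$ is unavailable.

Mixed precision algorithms have made it natural to measure this information in bits. Lister, Mary, and Scott [16] give each entry of an incomplete factor its own precision, regard dropping as the lowest precision, and study experimentally how the iteration count depends on the storage. Related adaptive Cholesky algorithms appear in [15]. The convergence guarantees for factors held with $\beta$ bits per entry require $\log\kappa=O(\beta)$ [1, 5]. This leaves open what can be achieved with far fewer bits, when they may be used in any way.

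We show that a fraction of a bit per entry is enough to reduce the number of products to a power of $\log(n\kappa)$, for every real matrix. Our data structure contains no approximate inverse. Its main parts are a short window of digits lying *below* the significant ones, which turns real products into exact integer products, and a few checkpoints of a very long digit expansion, which replace most of the steps of $p$-adic lifting.

The closest earlier work is of two kinds.

- Dixon's lifting method [7] solves integer systems with a number of products that grows at least linearly in $n$. Kelner [14] modifies the system so that the modular inverse in this method is trivial, and we use his idea.
- Block Krylov methods [8, 20, 22] reduce a system to a block Hankel system with $O(n^2/t)$ parameters at a cost of $O(t)$ products. Over the reals, their analysis requires order $t\log(n\kappa)$ bits per parameter, so no storage is saved.

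Our checkpoints are in the spirit of Hellman's time–memory tradeoff [12] and of high-order lifting [23]. Generating a cyclic group by powers of a radix is a standard device in lattice cryptography [17]. To our knowledge, no polylogarithmic bound was known for general real matrices with $o(\log\kappa)$ bits per entry, even when $\kappa$ is polynomial in $n$ and one bit per entry is allowed.

Section 2 treats integer matrices. Section 3 passes to real matrices using order $\log n$ bits per entry, and section 4 removes this restriction. Two supporting lower bounds then measure the result: one for all deterministic solvers in section 5, and one for PCG in section 6. Section 7 lists open questions.

We write $\|\cdot\|$ for the 2-norm and $\log$ for the logarithm in base 2. The letters $C$ and $c$ denote positive absolute constants. Auxiliary notation is local to each section.

### 1.1. Setting and main result

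Let $n\ge2$, and normalize $A$ so that
$$\|A\|\le1,\qquad \|A^{-1}\|\le\kappa,\qquad \ell=\lceil\log(n\kappa)\rceil. \tag{1.1}$$
A setup stage sees $A$, but not $b$, and writes a string of at most $\beta n^2$ bits. The solver receives $n,\kappa,\beta$, the string, and $b$. Its only other access to $A$ is through products. Any random choices made during the setup count toward the storage. A product is *accurate to $p$ bits* if its error on the input $v$ is at most $2^{-p}\|v\|$.

**Theorem 1.1.** *There is a deterministic solver with the following property. For $0<\beta\le\ell$, every real $A$ satisfying (1.1) has a string of at most $\beta n^2$ bits with which, for every $b$, the solver returns $x$ such that $\|b-Ax\|\le2^{-\ell}\|b\|$, using at most*
$$C\Big(\frac{\ell}{\beta}\Big)^2\Big(1+\frac{\log n}{\beta}\Big)^2 \tag{1.2}$$
*products with $A$ or $A^T$. It suffices that the products be accurate to $C\ell(1+\log n/\beta)$ bits. If $\beta\ge C\log n$, no product with $A^T$ is needed.*

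For polynomially conditioned matrices, one bit per entry thus gives $O(\log^4n)$ products. With accurate residuals, iterative refinement reaches any relative residual $\varepsilon$ in $\lceil\log(1/\varepsilon)/\ell\rceil$ calls, using the same string.

The theorem is a complexity result for dense or matrix-free operators. We make no claim about practical speed.

## 2. Lifting with checkpoints

### 2.1. Algorithm

Let $X\in\mathbb Z^{n\times n}$, let $R=2^\lambda$ for an integer $\lambda\ge1$, and put $G=I+RX$. Assume that, for an integer $L\ge2$,
$$\|G^{-1}\|\le1,\qquad n\|G\|\le2^L. \tag{2.1}$$
Fix an integer $1\le\tau\le n$, and set $h=\tau L$ and $m=\lceil7h/\lambda\rceil$. We write $\langle\cdot\rangle$ for the residue modulo $R^m$ of least absolute value and $\{\cdot\}$ for the fractional part, both taken entrywise.

For $v\in\mathbb Z^n$, start from $r_0=v$ and compute
$$d_j=r_j\bmod R,\qquad r_{j+1}=(r_j-d_j)/R-Xd_j,\qquad 0\le j<m.$$
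Since $r_j=Gd_j+Rr_{j+1}$, the vector $\operatorname{lift}(v)=\sum_{j<m}R^jd_j$ satisfies
$$G\operatorname{lift}(v)\equiv v\pmod{R^m}. \tag{2.2}$$
The determinant of $G$ is odd, so (2.2) determines $G^{-1}v$ whenever that vector is integral and small. In general, however, its denominator has up to $nL$ bits. We therefore move a multiple of $v$ to a nearby point of the lattice $G\mathbb Z^n$.

Let $UGV=\operatorname{diag}(s_1,\dots,s_n)$ be the Smith normal form, with $U,V$ unimodular and $s_1\mid\dots\mid s_n$. Let $p_i^T$ be the rows of $U$ and $q_i$ the columns of $U^{-1}$. Then
$$v=\sum_i(p_i^Tv)\,q_i,\qquad s_iq_i\in G\mathbb Z^n,\qquad G^Tp_i/s_i\in\mathbb Z^n. \tag{2.3}$$
Call $i$ *large* if $s_i>2^h$. Let $s$ be the greatest $s_i$ not exceeding $2^h$, or $s=1$ if there is none. For large $i$, put $k_i=\lceil(\log s_i)/h\rceil$ and $\varphi_{ij}=\{2^{hj}p_i/s_i\}$, and define the *checkpoints*
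$$f_{ij}=G^T\varphi_{ij}\quad(0\le j\le k_i+2),\qquad e_{ij}=G\{2^{hj}G^{-1}q_i\}\quad(0\le j<k_i).$$
These are integer vectors, and $e_{ij}\equiv2^{hj}q_i$ modulo $G\mathbb Z^n$. We store only $s$, the large $s_i$, and the checkpoints.

**Algorithm 2.1** (Lifting with checkpoints).

*Input:* $v\in\mathbb Z^n$ with $\|v\|_1\le2^L$. *Output:* $w\approx G^{-1}v$.

1. Compute $z=\operatorname{lift}(v)$ and set $\sigma=2^{4h}s$.
2. For each large $i$, let $a_i$ be the integer nearest to
$$s_i\sum_{j=0}^{k_i+1}2^{-h(j+1)}\big\langle(2^hf_{ij}-f_{i,j+1})^Tz\big\rangle .$$
3. Expand $(\sigma a_i\bmod s_i)=\sum_{j<k_i}c_{ij}2^{hj}$ with $0\le c_{ij}<2^h$, and set $e=\sum_{i,j}c_{ij}e_{ij}$.
4. Return $w=\langle\operatorname{lift}(\sigma v-e)\rangle/\sigma$.

### 2.2. Analysis

**Proposition 2.1.** *Under (2.1), the stored data occupy $O(n^2L/\tau)$ bits. Algorithm 2.1 returns $w$ with $\|Gw-v\|\le2^{-h}$. It uses $2m$ products $Xd$, all with $d\in\{0,\dots,R-1\}^n$.*

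*Proof.* We have $\sum_i\log s_i=\log|\det G|\le nL$. Hence there are at most $n/\tau$ large indices, and $\sum k_i\le2n/\tau$. There are thus at most $7n/\tau$ checkpoints, each of norm at most $\sqrt n\|G\|\le2^L/\sqrt n$. The stored invariant factors take $O(nL)$ bits. This proves the storage bound.

The vector $u_{ij}=2^h\varphi_{ij}-\varphi_{i,j+1}$ lies in $\{0,\dots,2^h-1\}^n$. It is a digit vector in the expansion of $\varphi_{i0}$ in base $2^h$. By (2.2),
$$(2^hf_{ij}-f_{i,j+1})^Tz=u_{ij}^TGz\equiv u_{ij}^Tv\pmod{R^m}. \tag{2.4}$$
Since $|u_{ij}^Tv|<2^{2h}<R^m/2$, the residue in step 2 equals $u_{ij}^Tv$.

The expression in step 2 therefore differs from the integer $s_i\varphi_{i0}^Tv$ by at most $s_i2^{-h(k_i+2)}\|v\|_1\le2^{-h}<1/2$. It follows that $a_i=s_i\varphi_{i0}^Tv\equiv p_i^Tv\pmod{s_i}$.

If $i$ is not large, then $s_i$ divides $\sigma$. So (2.3) gives
$$\sigma v\equiv\sum_{i\text{ large}}(\sigma a_i\bmod s_i)\,q_i\equiv e\pmod{G\mathbb Z^n},$$
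and $y=G^{-1}(\sigma v-e)$ is integral. Using $n\le2^L$, we obtain
$$\|e\|\le2n\cdot2^h\cdot2^L/\sqrt n\le2^{3h},\qquad \|y\|\le2^{6h}+2^{3h}<R^m/2 .$$
Thus step 4 returns $y/\sigma$, and $\|Gw-v\|=\|e\|/\sigma\le2^{-h}$. $\square$

*Remark 2.2.* The saving comes from (2.4). A digit vector $u_{ij}$ has $h$ bits per entry, whereas a checkpoint has only about $L=h/\tau$. A single short lifting applies all the digit vectors to $v$ without forming any of them.

### 2.3. Numerical example

We illustrate the identities in decimal, with smaller parameters than the analysis uses. Take $R=10$, digit base $100$, and
$$X=\begin{pmatrix}3&1\\1&2\end{pmatrix},\qquad G=\begin{pmatrix}31&10\\10&21\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix}.$$
The only nontrivial invariant factor is $551$, with $p=(21,-10)^T$ and $q=(1,2)^T$. The first checkpoints are $f_0=(11,21)^T$ and $f_1=(27,12)^T$.

Three lifting steps give $z=(971,490)^T$. Then $(100f_0-f_1)^Tz=2065003\equiv3\pmod{1000}$, which is the first base-100 digit of $21/551=0.0381\ldots$. The later digits are obtained in the same way and give $a=21$.

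With $\sigma=10^6$ we have $\sigma a\bmod551=288$, so $e=88(1,2)^T+2(10,11)^T$. The system $Gy=\sigma v-e$ has the integer solution $(38112,-18158)^T$. For comparison, $G^{-1}v\approx(0.038113,-0.018149)^T$.

## 3. Incorporating real matrices

Lifting needs exact products with an integer matrix. If $X$ is obtained by rounding a multiple of a real matrix $H$, then $Hd$ does not determine $Xd$, because the discarded digits corrupt the last places of the product. It is enough to store the first few discarded digits.

We say that $H$ has *$P$ parameters* if its positions are divided into $P$ classes, known to the solver, on each of which $H$ is constant.

**Proposition 3.1.** *Let $H\in\mathbb R^{n\times n}$ have $P$ parameters and satisfy $\|H\|,\|H^{-1}\|\le2^\Lambda$. Let $\Lambda,\lambda,\tau$ be integers with $\log n\le\lambda\le\Lambda$ and $1\le\tau\le n$. After storing*
$$O(P\lambda+n^2\Lambda/\tau)$$
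*bits, we can compute, for every $g$, a vector $y$ with $\|Hy-g\|\le2^{-\Lambda}\|g\|$. This takes $O(\tau\Lambda/\lambda)$ products with $H$, accurate to $O(\Lambda)$ bits.*

*Proof.* Put $D=2^{3\Lambda+4}$ and $R=2^\lambda$. Round $DH$ to $2\lambda+2$ binary places, and split the result as $X+Y$, with $X$ integral and $0\le y_{ij}<1$. Store $Y$, which takes $P(2\lambda+2)$ bits. The matrix $X$ is not stored.

For $d\in\{0,\dots,R-1\}^n$,
$$\|DHd-Yd-Xd\|_\infty\le nR\,2^{-2\lambda-2}\le1/4 .$$
Hence $Xd$ is recovered exactly by rounding $D(Hd)-Yd$. This remains true if $Hd$ has an error of up to $1/(8D)$.

Let $G=I+RX$. Then $G/(RD)=H+\Delta$ with $\|\Delta\|\le(n+1)/D\le2^{-2\Lambda-3}$. Consequently $\|(H+\Delta)^{-1}\|\le2^{\Lambda+1}$, and (2.1) holds with $L=6\Lambda+5$. Store the data of section 2 for this $G$.

Given $g\ne0$, scale it so that $2^{2\Lambda+2}\le\|g\|<2^{2\Lambda+3}$, and round it to $v\in\mathbb Z^n$. Then $\|v\|_1\le2^L$. Run Algorithm 2.1 and put $y=RDw$. We obtain
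$$\|(H+\Delta)y-g\|\le\|Gw-v\|+\|v-g\|\le\sqrt n\le2^{-\Lambda-2}\|g\|.$$
Therefore $\|y\|\le2^{\Lambda+2}\|g\|$ and $\|\Delta y\|\le2^{-\Lambda-1}\|g\|$, which gives the residual bound. The storage and product counts follow from Proposition 2.1. $\square$

## 4. Reducing the storage below one bit per entry

The window $Y$ needs order $\log n$ bits per parameter, because $n$ truncation errors add up in each component of a product. To go below this, we reduce the number of parameters. The block Hankel reduction does so at the price of a much larger condition number. This is acceptable here, because the length of the window does not depend on the condition number.

### 4.1. A block Krylov basis with a short description

Bounds of the following type were proved for sparse Gaussian starting blocks by Peng and Vempala [22] and Nie [20]. We need a starting block with $O(\log n)$ bits per entry, and we give a direct proof.

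**Lemma 4.1.** *Let $n=kt\ge2$. Let $N$ be symmetric, with $\|N\|\le2$ and eigenvalues separated by at least $\gamma\in(0,1]$. Draw the entries of $E\in\mathbb Z^{n\times k}$ independently and uniformly from $\{-Q+1,\dots,Q\}$, where $Q=2n^2$. With probability at least $1/2$, the matrix*
$$K=[E,NE,\dots,N^{t-1}E]$$
*satisfies $\|K^{-1}\|\le(n/\gamma)^{Ct}$.*

*Proof.* Let $g$ be a column of $E$, and condition on the other columns. Choose $W\in\mathbb R^{n\times t}$ with orthonormal columns, orthogonal to the $n-t$ columns of $K$ not generated by $g$. Put
$$B(g)=W^T[g,Ng,\dots,N^{t-1}g].$$
For any $a$, we have $W^TKa=B(g)a_g$, where $a_g$ is the part of $a$ belonging to $g$. It therefore suffices to show that $\|B(g)^{-1}\|\le(n/\gamma)^{O(t)}$ except with probability $1/(2k)$.

*Cofactors.* In an orthonormal eigenbasis of $N$, we have $B(g)=W^T\operatorname{diag}(g)V$, where $V$ is the $n\times t$ Vandermonde matrix of the eigenvalues. By the Cauchy–Binet formula,
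$$\det B(g)=\sum_{|S|=t}\det W_S\,\det V_S\prod_{i\in S}g_i .$$
Let $\alpha>0$ be the largest absolute value of a coefficient in this sum.

A cofactor of $B(g)$ has a similar expansion over sets $S'$ of size $t-1$. Each of its coefficients is, up to sign, a product $\omega\nu$ of a maximal minor $\omega$ of $W_{S'}$ and a maximal minor $\nu$ of $V_{S'}$. Suppose $\omega\ne0$, and let $\xi$ be the vector of signed maximal minors of $W_{S'}$. Then
$$\sum_{i\notin S'}(\det W_{S'\cup\{i\}})^2=\|W\xi\|^2=\|\xi\|^2\ge\omega^2 .$$
So some $S=S'\cup\{i\}$ has $|\omega|\le\sqrt n\,|\det W_S|$.

The entries of $V_S^{-1}$ are coefficients of Lagrange polynomials, and are at most $(3/\gamma)^t$ in absolute value. Hence $|\nu|\le(3/\gamma)^t|\det V_S|$. As $\|g\|\le Q\sqrt n$, every cofactor has absolute value at most
$$n^t(Q\sqrt n)^t\sqrt n\,(3/\gamma)^t\alpha. \tag{4.1}$$

*Determinant.* Take the unit vector whose eigencoordinates equal $t^{-1/2}$ on a set $S$ attaining $\alpha$ and vanish elsewhere. At this vector, $|\det B|=\alpha t^{-t/2}$.

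We use the Brudnyi–Ganzburg inequality [4]. If $p$ has degree at most $t$ and $Z$ is a subset of relative volume $\zeta$ of a convex body in $\mathbb R^n$, then the supremum of $|p|$ on the body is at most $(4n/\zeta)^t\sup_Z|p|$. In the original coordinates, it follows that the set
$$Z=\big\{g:\ |\det B(g)|\le\tfrac12\alpha t^{-t/2}(16nk)^{-t}\big\}$$
has relative volume less than $1/(4k)$ in $[-Q,Q]^n$.

Every line parallel to an axis meets $Z$ in at most $t$ intervals. Replacing one uniform real coordinate by a uniform integer coordinate thus changes the probability of $Z$ by at most $t/(2Q)$. After all $n$ replacements, this probability is at most $1/(4k)+nt/(2Q)=1/(2k)$. Outside $Z$, Cramer's rule and (4.1) give the required bound. $\square$

### 4.2. Algorithm and analysis

*Proof of Theorem 1.1.* If (1.2) is at least $n$, we read $A$ with $n$ products and solve directly. Assume otherwise. For $C$ large enough, the integers $t$ and $\tau$ chosen below are then at most $n$. The constants $C_1,C_2,\dots$ are sufficiently large.

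*Case 1: $\beta\ge2C_1\log n$.* Apply Proposition 3.1 with
$$H=A,\qquad P=n^2,\qquad \Lambda=\ell,\qquad \lambda=\lfloor\beta/C_1\rfloor,\qquad \tau=\lceil C_1\ell/\beta\rceil .$$
The storage is at most $\beta n^2$. There are $O(\ell^2/\beta^2)$ products, all with $A$ and accurate to $O(\ell)$ bits.

*Case 2: $\beta<2C_1\log n$.* Put $t=\lceil C_2\log n/\beta\rceil$. Append an identity block to $A$ so that $t$ divides the dimension. This at most doubles the dimension, which we again call $n=kt$.

We first separate the eigenvalues. Let $\delta=2^{-4\ell-3}$ and $N=A^TA+\Delta$, where $\Delta$ is diagonal with independent entries uniform on $[0,\delta]$. Minami's estimate [18], which holds for any symmetric deterministic part [10], states that an interval $I$ contains two or more eigenvalues of $N$ with probability at most $\frac{\pi^2}2(n|I|/\delta)^2$.

Let $\gamma$ be the largest power of two not exceeding $\delta^2/(80n^2)$, and cover $[0,2]$ by the intervals $[j\gamma,(j+2)\gamma]$. With probability at least $1/2$, all eigenvalue gaps are at least $\gamma$. Fix such a $\Delta$ and round its entries down to multiples of $\gamma/4$. The gaps remain at least $\gamma/2=2^{-O(\ell)}$, and $\Delta$ takes $O(n\ell)$ bits.

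Next, fix $E$ as in Lemma 4.1. It takes $O(n^2\log n/t)$ bits. The matrix
$$H=K^TNK=\big(E^TN^{i+j+1}E\big)_{i,j=0}^{t-1}$$
is block Hankel, so it has $P\le2n^2/t$ parameters. The norms of $K$, $H$, and their inverses are $2^{O(t\ell)}$. A product with $K$, $K^T$, or $H$ takes $O(t)$ products with $A$ and $A^T$, using Horner's rule for $K$.

Apply Proposition 3.1 to $H$ with
$$\Lambda=C_3t\ell,\qquad\lambda=\lceil\log n\rceil,\qquad\tau=\lceil C_4t\ell/\beta\rceil .$$
Including $E$ and $\Delta$, the storage is $O(n^2\log n/t+n^2t\ell/\tau)$. This is within the budget for suitable $C_2$ and $C_4$.

Given $b$, form $g=K^TA^Tb$, compute $y$ by Proposition 3.1, and return $x=Ky$. Since $t=O(\log n/\beta)$ in this case, the number of products is
$$O(t\tau\Lambda/\lambda)=O\Big(\frac{t^3\ell^2}{\beta\log n}\Big)=O\Big(\frac{\ell^2\log^2n}{\beta^4}\Big).$$
For $C_3$ large,
$$\|Nx-A^Tb\|\le\|K^{-1}\|\,\|K\|\,2^{-\Lambda}\|b\|\le\delta\|b\|.$$
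Hence $\|x\|\le2\kappa^2\|b\|$, and
$$\|Ax-b\|\le\kappa\big(\delta\|b\|+\delta\|x\|\big)\le3\kappa^3\delta\|b\|\le2^{-\ell-1}\|b\|.$$

Finally, suppose the products are accurate to $p$ bits. Each application of $K$, $K^TA^T$, or $H$ is a linear recurrence of length $O(t)$, so its error is at most $2^{O(t\ell)-p}$ times the norm of its input. For $p=C_5t\ell$, the integer products of section 3 remain exact. The errors in $g$ and $Ky$ then add at most $2^{-\ell-1}\|b\|$ to the residual. $\square$

*Remark 4.2.* The construction involves no exhaustive search. The random choices of $\Delta$ and $E$ succeed together with probability at least $1/4$. The setup needs only $O(t\ell)$ digits of each entry of $A$ (with $t=1$ in Case 1), and a Smith form with multipliers is computable in polynomial time [13]. Apart from the products, both stages therefore take a number of bit operations polynomial in $n$ and $\ell$.

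## 5. A lower bound for all deterministic solvers

The bound (1.2) is $O((\ell/\beta)^4)$. The next result shows that some power of $\ell/\beta$ is necessary. Its proof combines the Wishart conditioning argument of Braverman et al. [3] with a standard device from time–space tradeoffs (see [24]), in which several instances are solved with one string.

**Proposition 5.1.** *Let $n$ be sufficiently large, $\kappa\ge n^3$, and $1/n\le\beta\le\ell$. Suppose a deterministic measurable solver attains relative residual $2^{-\ell}$ for every $b$ and every symmetric positive definite $A$ satisfying (1.1), using $\beta n^2$ bits and $T$ exact products. Then*
$$T+1\ge c\min\Big\{n,\frac{\ell}{\beta+\sqrt\beta}\Big\}\ge\frac c2\min\big\{n,\sqrt{\ell/\beta}\big\}.$$

*Proof.* Assume $T+1\le n/4$, and put $m=\lfloor n/(4(T+1))\rfloor$. Let $A=\Gamma^T\Gamma/(9n)$, where $\Gamma$ is an $n\times n$ standard Gaussian matrix. With probability at least $1/2$, we have $\|A\|\le1$ and $\|A^{-1}\|\le n^3$ [9].

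Fix a string. Run the solver on the first $m$ coordinate vectors, and also query its outputs. This makes at most $n/4$ queries, which we may take to be orthonormal. We follow the volume spanned by the $m$ Galerkin residuals with respect to the span of the queries. It starts at 1. If $A$ satisfies the above bounds and all solves succeed, each final residual has norm at most $n^{3/2}2^{-\ell}\le2^{-\ell/2}$. The final volume is then at most $2^{-m\ell/2}$.

After $n-d$ queries, the Schur complement $S$ of $\Gamma^T\Gamma$ on the unqueried subspace is conditionally Wishart of order $d$ with $d$ degrees of freedom [3]. For the next query $v$, we thus have $Sv=\alpha v+\sqrt\alpha\,\xi'$. Here $\alpha\sim\chi^2_d$, and $\xi'$ is an independent standard Gaussian vector in that subspace, orthogonal to $v$. Each residual $r$ becomes $r-Sv\,(v^Tr)/\alpha$.

Choose an orthonormal basis of the span of the residuals in which only the first vector $u_1$ can have a component along $v$. Put $\gamma=(v^Tu_1)^2$ and $D=d-m$. The volume is multiplied by
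$$\rho=\big\|\sqrt{1-\gamma}\,e+\sqrt{\gamma/\alpha}\,\xi\big\|,$$
where $e$ is a fixed unit vector and $\xi$ is standard Gaussian in $\mathbb R^D$. For $u>0$ and $a=2u\gamma/\alpha$, the inequality $e^x\ge1+x$ gives
$$\mathbb E[e^{-u\rho^2}\mid\alpha]=(1+a)^{-D/2}e^{-u(1-\gamma)/(1+a)}\le\Big(1+\frac{2u}{\max(\alpha,D)}\Big)^{-D/2}.$$
Integrate against $u^{p-1}/(p-1)!$, for an integer $1\le p\le n/8$. Using $\mathbb E\alpha^p\le(d+2p)^p$ and $D-2p\ge n/4$, we obtain
$$\mathbb E\rho^{-2p}\le2\Big(\frac{d+2p}{D-2p}\Big)^p\le2e^{4p(m+4p)/n}.$$

Take $p=\lfloor\min(n/8,m\ell/24)\rfloor$. By Markov's inequality, the final volume is at most $2^{-m\ell/2}$ with probability at most
$$2^{n/4-pm\ell}e^{p(m+4p)}\le2^{n/4-pm\ell/2}.$$
There are fewer than $2^{\beta n^2+1}$ strings, and together they must cover probability $1/2$. Hence $pm\ell=O(\beta n^2)$. This says that $\min(x,x^2)=O(\beta)$ for $x=\ell/(T+1)$, which is the claim. $\square$

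*Remark 5.2.* The comparisons in [16] weight the iteration count by the storage. Under the assumptions of Proposition 5.1, with $\beta\ge1$ and $T+1\le n/4$, we have $(T+1)\beta n^2\ge cn^2\ell$. This is the order of the size of a complete factor held to $O(\ell)$ bits. In this range, therefore, the worst-case gain lies in the memory needed and not in that weighted cost.

## 6. Comparison with preconditioned conjugate gradients

Suppose the string determines a symmetric positive definite (SPD) matrix $M$, which is then used in PCG. This covers incomplete Cholesky factors and approximate inverses in any number format. It does not cover preconditioners that access $A$ again when they are applied.

**Proposition 6.1.** *Let $n$ be sufficiently large, and let $\mathcal M$ be a set of at most $2^{cn^2/\log n}$ SPD matrices of order $n$. There is an SPD matrix $A$ of condition number at most $n$ with the following property. For every $M\in\mathcal M$, PCG in exact arithmetic needs more than $n^c$ iterations to halve the $A$-norm of the error for some right-hand side.*

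With the same storage, Theorem 1.1 solves every such system using $O(\log^8n)$ products. Thus, although conjugate gradients is optimal without stored information [6], PCG is exponentially far from optimal with it.

For the proof, set
$$w=2000,\quad r=\Big\lfloor\frac{\ln n}{24w}\Big\rfloor,\quad k=\Big\lfloor\frac n{2r}\Big\rfloor,\quad\Theta=\frac wk,\quad J=\frac{rk^2}{20}.$$
Then $2rk\le n\le4rk$, and $J$ is of order $n^2/\log n$. Let $g(x)=-\ln(1-e^{-|x|})$, and let $f(x)=-g'(x)=1/(e^x-1)$ for $x>0$. Both functions are convex and decreasing on $(0,\infty)$, and $g(x/4)\le g(x)+\ln4$. Define $\varepsilon>0$ by $g(4\varepsilon)=J/n$. For $y_1<\dots<y_n$, put
$$\mathcal E(y)=\sum_{i<j}g(y_j-y_i),\qquad \mathcal E_\varepsilon(y)=\sum_{i<j}g(y_j-y_i+2\varepsilon).$$
Call $y$ *spread* if $\mathcal E_\varepsilon(y)\le20J$ and $\|y-z\|^2\le8\Theta J$ for some $z$ with all $z_{i+1}-z_i\ge\Theta$.

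### 6.1. Residual polynomials

The following lemma is related to the degree bound of Musco, Musco, and Sidford [19] for eigenvalues at many scales.

**Lemma 6.2.** *Let $y$ be spread. Any polynomial with $p(0)=1$ and $|p(e^{y_i})|\le1/2$ for all $i$ has degree at least $\min\{k/6404,\,2^{r/2-1}\}$.*

*Proof.* Assume $\deg p\le k/6404$. Let $\sigma$ range over the natural logarithms of the moduli of the roots, with multiplicity. Since $\ln|1-e^x|=x_+-g(x)$, every $i$ satisfies
$$\ln2+\sum_\sigma(y_i-\sigma)_+\le\sum_\sigma g(y_i-\sigma). \tag{6.1}$$

Discard each $i$ for which $|y_i-z_i|>w/4$ or $\sum_{j\ne i}g(|y_i-y_j|+2\varepsilon)>20k$. At most $128\Theta J/w^2+2J/k\le rk/8$ indices are lost. Since $g(4\varepsilon)\ge k/80$, at most 1601 of the remaining $y_i$ lie within $\varepsilon$ of a given $\sigma$. Discard these as well, which removes at most $k/4$ more.

Split the first $2rk$ indices into consecutive groups of size $k$. Among the odd-numbered groups, some number $q\ge r/2$ retain at least $k/2$ indices. Call the retained sets $S_1,\dots,S_q$, in increasing order. The values $y_i$ in different sets differ by at least $w/2=1000$.

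Fix $\sigma$ and $j$, and let $i'\in S_j$ minimize $|y_{i'}-\sigma|$. For $i\in S_j$ we have $|y_i-\sigma|\ge(|y_i-y_{i'}|+2\varepsilon)/4$, and also $|y_{i'}-\sigma|>\varepsilon$. The average of $g(y_i-\sigma)$ over $S_j$ is therefore at most $(20k+J/n)/(k/2)+\ln4<50$.

Let $N_j$ count the $\sigma$ not exceeding $\max_{i\in S_j}y_i+500$. Set $N_0=0$ and $N_{q+1}=\deg p$. For $l>j$, a root counted by $N_l$ but not by $N_{l-1}$ has $g(y_i-\sigma)\le g(500(l-j))\le10^{j-l}$ on $S_j$. Put $Z=\max_l2^{-l}N_l$. Averaging (6.1) over $S_j$ gives
$$\ln2+500N_{j-1}\le50N_j+\sum_{l>j}10^{j-l}N_l\le50N_j+2^jZ/4,\qquad 1\le j\le q .$$
The case $j=1$ shows that $Z\ge1/2$, whether $N_1=0$ or $N_1\ge1$. The other cases show that the maximum defining $Z$ is not attained at any $l<q$. Hence $\deg p\ge2^qZ\ge2^{q-1}$. $\square$

### 6.2. The hard matrix

Let $A_\theta$ be Brownian motion on the SPD matrices, generated by the Laplace–Beltrami operator of the metric $\operatorname{tr}\big((A^{-1}dA)^2\big)$. Its transition law is invariant under congruences. We use the following facts [21]. If the initial eigenvalues are distinct, they remain distinct, and their ordered natural logarithms form a diffusion
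$$dy=\sqrt2\,dW+(\rho-\nabla\mathcal E(y))\,d\theta,\qquad\rho_i=i-\tfrac{n+1}2. \tag{6.2}$$
The $i$th component of the drift equals $\frac12\sum_{j\ne i}\coth\frac{y_i-y_j}2$. The semigroup $P_\theta$ of this diffusion is symmetric with respect to $e^{\rho\cdot y-\mathcal E(y)}dy$, which is proportional to the image of the Riemannian volume. By invariance, (6.2) also describes the spectrum of $M^{-1}A_\theta$ for each fixed SPD matrix $M$.

**Lemma 6.3.** *Let $n$ be sufficiently large. From any starting point with distinct coordinates, $y(\Theta)$ is spread with probability at least $1-e^{-J/2}$. If $y_n(0)-y_1(0)\le1$, then $y_n(\Theta)-y_1(\Theta)\le\ln n$ with probability at least $3/4$.*

*Proof. The flow without noise.* Let $\dot z=\rho-\nabla\mathcal E(z)$ with $z(0)=y(0)$. Suppose $\delta=z_{p+1}-z_p$ is a smallest gap. With $F(x)=f(x)-f(x+\delta)$, the derivative of this gap is
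$$1+2f(\delta)-\sum_{i<p}F(z_p-z_i)-\sum_{i>p+1}F(z_i-z_{p+1}).$$
As $F$ is decreasing, each sum is at most $\sum_{j\ge1}F(j\delta)=f(\delta)$. So the flow exists for all time, and all gaps of $z(\theta)$ are at least $\theta$.

*Distance from the flow.* Put $Y=\|y-z\|^2$ and $\mathcal D=(y-z)\cdot(\nabla\mathcal E(y)-\nabla\mathcal E(z))\ge0$. Itô's formula gives
$$dY=2(n-\mathcal D)\,d\theta+2\sqrt2\,(y-z)\cdot dW. \tag{6.3}$$
The function $a(\theta)=1/(4(\Theta+\theta))$ satisfies $a'=-4a^2$. Hence $\exp\big(aY+\int_0^\theta2a(\mathcal D-n)\big)$ is a positive local martingale starting at 1. By Markov's inequality, except with probability $2^{n/2}e^{-J}$,
$$Y(\Theta)\le8\Theta J,\qquad\int_0^\Theta\mathcal D\,d\theta\le4\Theta J. \tag{6.4}$$

A pair with differences $x$ in $y$ and $x'$ in $z$ contributes $(x'-x)(f(x)-f(x'))$ to $\mathcal D$. By convexity, this is at least $g(x)-g(x')-x'f(x')$. The function $g(x)+xf(x)$ is decreasing on $(0,\infty)$ and has integral $\pi^2/3$. For $\theta\ge\Theta/2$, it follows that
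$$\mathcal D\ge\mathcal E(y)-7n/\Theta\ge\mathcal E(y)-J.$$
Thus (6.4) implies that $\mathcal E(y)\le9J$ at some time in $[\Theta/2,\Theta]$.

*Energy at the final time.* We have $\rho\cdot\nabla\mathcal E\le0$. So the generator sends $\psi=e^{-\rho\cdot y}$ to $(\rho\cdot\nabla\mathcal E)\psi\le0$, and $P_\theta\psi\le\psi$. By symmetry, for any set $B'$,
$$\int e^{-\mathcal E(x)}P_\theta(x,B')\,dx\le\int_{B'}e^{-\mathcal E(y)}\,dy. \tag{6.5}$$
Let $B$ be the set where $\|y-z(\Theta)\|^2\le8\Theta J$ and $\mathcal E_\varepsilon(y)>20J$. Let $B'$ be its closed $\varepsilon$-neighborhood in the maximum norm. On $B'$ we have $\mathcal E\ge20J$, and the volume of $B'$ is at most $e^{O(n\ln n)}$.

Suppose $\mathcal E(x)\le9J$, and consider the points $x+v$ with $0\le v_1\le\dots\le v_n\le\varepsilon$. They also have energy at most $9J$. They fill a volume $\varepsilon^n/n!\ge e^{-J-O(n\ln n)}$, because $4\varepsilon\ge e^{-J/n}$.

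Congruence by $\operatorname{diag}(e^{v_i/2})$ maps the motion started at $\operatorname{diag}(e^{x_i})$ to the motion started at $\operatorname{diag}(e^{x_i+v_i})$. It changes each log-eigenvalue by at most $\varepsilon$. Hence $P_\theta(x,B)\le P_\theta(x+v,B')$. Integrating over $v$ and using (6.5) gives
$$P_\theta(x,B)\le e^{-10J+O(n\ln n)}\qquad\text{for all }\theta\ge0 .$$
Apply the strong Markov property at the first time in $[\Theta/2,\Theta]$ at which $\mathcal E(y)\le9J$. Together with (6.4), this proves the first assertion.

*Range.* We use a barrier function as in [2]. Let $a_i=1/(z_n(0)+1+2n\theta-z_i)$ and $\Phi=\sum_ia_i$, so that $\Phi(0)\le n$. Since $\dot z_i\le n/2+\sum_{j\ne i}1/(z_i-z_j)$,
$$\dot\Phi\le-\tfrac32n\sum_ia_i^2+\sum_{i<j}a_ia_j(a_i+a_j)\le\big(\Phi-\tfrac32n\big)\sum_ia_i^2 .$$
So $\Phi\le n$ at all times, and $z_n(\Theta)\le z_n(0)+1+2n\Theta$. The symmetric bound holds for $z_1$.

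By (6.3), $\mathbb EY(\Theta)\le2n\Theta$. With probability at least $3/4$, therefore,
$$y_n(\Theta)-y_1(\Theta)\le3+4n\Theta+4\sqrt{n\Theta}\le6n\Theta\le\ln n. \qquad\square$$

*Proof of Proposition 6.1.* Choose $A_0$ close to $I$ such that $A_0$ and all the matrices $M^{-1}A_0$, $M\in\mathcal M$, have distinct eigenvalues. For $c$ small, $|\mathcal M|e^{-J/2}<1/2$. By Lemma 6.3, some realization $A=A_\Theta$ has condition number at most $n$ and makes the log-spectrum of every $M^{-1}A$ spread.

Greenbaum [11] showed that the worst-case relative $A$-norm error after $T$ steps of PCG equals $\min_p\max_i|p(\lambda_i(M^{-1}A))|$, where the minimum is over polynomials of degree at most $T$ with $p(0)=1$. Lemma 6.2 now gives the result, because $r$ is of order $\ln n$. $\square$

## 7. Conclusion

We have shown that $\beta$ stored bits per entry allow any real system to be solved with a number of sufficiently accurate products that is polynomial in $\log(n\kappa)/\beta$, even when $\beta$ is well below one. Under the assumptions of Proposition 5.1, a polynomial dependence is necessary. Proposition 6.1 shows that no number format or dropping rule for a stored SPD preconditioner lets PCG attain it.

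Three questions remain open.

1. We have not determined the optimal exponent. For $\beta\ge C\log n$ it lies between 1 and 2, and for smaller $\beta$ the gap is wider.
2. For $\beta\ll\log n$, our method needs products with more than $O(\ell)$ correct bits. We do not know whether this is necessary.
3. The bound (1.2) grows with $n$ when $\kappa$ is fixed. We do not know whether a bound polynomial in $\log\kappa/\beta$ alone is possible.
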